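# COUNTING, CRITICALITY, AND MEMORY IN AUTOREGRESSIVE MEAN-FIELD SAMPLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How many states does a generator need if, like a recurrent language model, it must compute its state from the symbols it has emitted? We determine this number up to constant factors for every quadratic mean-field model with a finite alphabet, $d$ integer-valued features and an invertible coupling matrix, of any signature and in any phase. At each sufficiently small fixed total-variation error it is $\Theta(V_n n^{d/2})$, where $V_n$ is the ratio of the partition function to its mean-field approximation. The Curie–Weiss model thus needs $\Theta(n^{3/4})$ states at criticality and $\Theta(n^{1/2})$ at every other nonzero coupling.

For attractive models with a unique nondegenerate equilibrium, we also compute the limiting optimal cross-entropy at smaller widths. It is a staircase: nothing is gained between consecutive half-integer powers of $n$. Both lower bounds come from one inequality, which shows that a finite-state machine can follow a random walk only in a whole number of directions. Finally, in purely repulsive models, hidden randomness lets arbitrarily many sufficiently weak directions share one counter. The clock and the transition tables are not charged.

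## 1 INTRODUCTION

A generator can carry dependence from its past to its future in two ways. It can draw a hidden variable and remember it, or it can keep a summary of what it has emitted. Recurrent autoregressive networks have only the second option, because their state is a deterministic function of the output so far.

Anonymous (2027), called the source paper below, studies generators that have both options. For the Curie–Weiss ferromagnet at fixed error, it finds that $O(1)$ states suffice away from criticality and that $\Theta(n^{1/4})$ are needed at criticality. Its approximate generators draw a hidden field. It leaves open memory bounds for neural generators and interactions of higher rank.

We treat the autoregressive interface in every finite rank. At any one cut, the future depends on the running sum only at resolution $\sqrt n$. Nevertheless, maintaining that coarse value costs as many states, up to a constant factor, as storing every typical value of the sum exactly. No argument about a single cut can detect this cost.

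**Contributions.** First, we find the order of the fixed-error autoregressive width for quadratic mean-field models with integer features and invertible coupling, including critical and multicritical ones. Second, for attractive models with a unique nondegenerate equilibrium, we find the exact limiting loss at widths strictly between consecutive half-integer powers of $n$. Third, we show that hidden randomness can lower the exponent by an arbitrarily large factor even for purely repulsive models, where the usual real auxiliary field does not exist.

**Relation to prior work.** Svete and Cotterell (2023) relate recurrent language models to deterministic probabilistic automata. D. Wu et al. (2019) use autoregressive networks to sample spin systems. It is known that hidden generative models can be smaller than predictive ones (Löhr and Ay, 2009), and Feng and Meng (2026) study the cost of recursive state updates in prediction and generation.

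The closest lower bounds come from streaming. Braverman, Garg and Woodruff (2020) prove that approximating a sum of random signs takes $\Omega(\log n)$ bits, together with a direct-sum theorem. Braverman, Garg and Zamir (2021) locate the onset of polynomial width for the coin problem at bias $n^{-1/3}$. For streaming mean estimation, Z. Wu et al. (2026) bound the trace of the Fisher information of a $K$-state machine by $2n(2\log K+d)/\log(n+2)$, and they also allocate memory among coordinates over time. At $K=n^a$ and fixed $d$ their coefficient of $n$ is $4a$. In our finite-alphabet setting the coefficient is $\lfloor 2a\rfloor$. Our inequality is also sharp enough to count states up to a constant factor.

We use several classical tools: the Gaussian transform (Hubbard, 1959), the triangular rearrangement (Rosenblatt, 1952; Knothe, 1957), the van Trees inequality, and the asymptotics of analytic Laplace integrals.

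## 2 Interface and main results

Let $\nu$ be a law of full support on a finite alphabet $\mathcal X$. Let $\phi:\mathcal X\to\mathbb Z^d$, $d\ge1$, have an image that affinely spans $\mathbb R^d$, and let $J$ be symmetric and invertible. Put $A_t=\sum_{i\le t}\phi(x_i)$ and

$$P_n(x)=Z_n^{-1}\,\nu^{\otimes n}(x)\exp\Big\{\frac{A_n^{\top}JA_n}{2n}\Big\},\qquad x\in\mathcal X^n. \tag{1}$$

Uniform external fields are absorbed in $\nu$. The Curie–Weiss model has uniform signs, $\phi(x)=x$ and $J=\beta$. Mean-field Potts and Blume–Capel models are also of this form. The triple $(\nu,\phi,J)$ is fixed, and constants $c,C$ may depend on it.

Define

$$F(p)=\tfrac12(\mathbb E_p\phi)^{\top}J(\mathbb E_p\phi)-\mathrm{KL}(p\|\nu),\qquad F_*=\max_pF(p),\qquad V_n=Z_ne^{-nF_*}.$$

A maximizer of $F$ is an *equilibrium*. Write $\psi(\theta)=\log\mathbb E_\nu e^{\theta\cdot\phi}$ and $\nu_\theta=\nu e^{\theta\cdot\phi-\psi(\theta)}$. Let $\mu_\theta$ and $\Sigma_\theta\succ0$ be the mean and covariance of $\phi$ under $\nu_\theta$.

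Entropy has infinite slope at the boundary of the simplex, so an equilibrium has full support. The first-order condition then shows that it equals $\nu_\theta$ with $\theta=J\mu_\theta$. When the equilibrium is unique, we mark its parameters with a star and let $\beta_1,\dots,\beta_d$ be the eigenvalues of $\Sigma_*^{1/2}J\Sigma_*^{1/2}$.

**Definition 1 (Autoregressive generator).** An autoregressive generator has finite state sets $\mathcal S_0,\dots,\mathcal S_n$, a fixed initial state, emission laws $Q_t(\cdot\mid s)$, and maps $f_t$. It draws $X_{t+1}\sim Q_t(\cdot\mid S_t)$ and moves to $S_{t+1}=f_t(S_t,X_{t+1})$. Its width is $\max_t|\mathcal S_t|$.

Let $K^{\rm ar}_\varepsilon(P)$ be the least width for which the output law $Q$ has $\mathrm{TV}(P,Q)\le\varepsilon$. Allowing randomized maps gives the source paper's quantity $K_\varepsilon(P)$. Let $\mathcal L_n(K)$ be the least value of $\mathrm{KL}(P_n\|Q)$ over autoregressive generators of width at most $K$. This is the smallest excess cross-entropy that training could reach.

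**Theorem 2 (Fixed-error width).** *For every model (1) there is $\varepsilon_0>0$ such that, for each $0<\varepsilon\le\varepsilon_0$ and all sufficiently large $n$,*

$$c\,V_n\,n^{d/2}\le K_\varepsilon^{\rm ar}(P_n)\le C_\varepsilon V_n\,n^{d/2}.$$

**Theorem 3 (Cross-entropy staircase).** *Suppose $J\succ0$, the equilibrium is unique, and every $\beta_a<1$. Put $u_a=1/\beta_a-1$. For $k\in\{0,\dots,d\}$ define*

$$\Phi_k(\tau)=\min\Big\{\sum_{a=1}^d\frac1{u_a+s_a}:\ 0\le s_a\le\tau,\ \sum_as_a\le k\tau\Big\}.$$

*If $K_n/n^{k/2}\to\infty$ and, when $k<d$, $K_n/n^{(k+1)/2}\to0$, then*

$$\mathcal L_n(K_n)\longrightarrow L_k:=\frac12\int_0^1\big(\Phi_k(\tau)-\Phi_d(\tau)\big)\,d\tau .$$

The levels satisfy $L_0>L_1>\dots>L_d=0$. When all $u_a=u$ and $k\ge1$,

$$L_k=\frac d2\Big[\frac dk\log\Big(1+\frac k{du}\Big)-\log\Big(1+\frac1u\Big)\Big].$$

The level $L_0$ is reached with one state. Thus, for Curie–Weiss with $0<\beta<1$, a generator with $o(\sqrt n)$ states is asymptotically no better than independent spins.

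**Theorem 4 (Shared counters).** *Suppose $J\prec0$, so that $F$ is strictly concave and the equilibrium is unique. Put $\Delta=\sum_a|\beta_a|/(1+|\beta_a|)$. For every $\varepsilon>0$,*

$$K_\varepsilon(P_n)\le C_\varepsilon\, n^{\lceil\Delta\rceil/2}.$$

Table 1: Widths at sufficiently small fixed error. Entries marked † are from the source paper, whose critical lower bound is stated for even $n$. Appendix A.2 evaluates $V_n$ for these models.

| Model | Hidden randomness, $K_\varepsilon$ | Autoregressive, $K_\varepsilon^{\rm ar}$ |
|---|---|---|
| Curie–Weiss, $\beta>0$, $\beta\ne1$ | $\Theta(1)$ † | $\Theta(n^{1/2})$ |
| Curie–Weiss, $\beta=1$ | $\Theta(n^{1/4})$ † | $\Theta(n^{3/4})$ |
| Curie–Weiss, $\beta<0$ | $O(n^{1/2})$ | $\Theta(n^{1/2})$ |
| $d\ge2$ independent copies emitted in parallel, $\beta=-1/(d-1)$ | $O(n^{1/2})$ | $\Theta(n^{d/2})$ |
| Tricritical Blume–Capel | not treated | $\Theta(n^{5/6})$ |

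## 3 Retention: counters come in whole numbers

In this section the symbols $X_t$ are independent, with a common law $p$ on $\mathcal X$. The vectors $Y_t=y(X_t)\in\mathbb R^d$ have mean zero, identity covariance and norm at most $b$. A machine starts from a fixed state and updates by $S_{t+1}=f_t(S_t,X_{t+1})$. Put

$$q_t(s)=\mathbb P(S_t=s),\qquad m_t(s)=\mathbb E[Y_1+\dots+Y_t\mid S_t=s],\qquad C_0=(15bd)^d.$$

For $\lambda\ge1$, let $r_\lambda(q)$ be the largest $j\in\{0,\dots,d\}$ with $q\le C_0\lambda^{-j}$.

**Theorem 5 (Retention inequality).** *For every such machine, every $N$ and every $\lambda\ge1$,*

$$\big(\mathbb E|m_N(S_N)|^2\big)^{1/2}\le\lambda\sqrt d+\Big(\sum_{t<N}\mathbb E\,r_\lambda\big(q_t(S_t)\big)\Big)^{1/2}. \tag{2}$$

The idea is to imitate the machine's estimate of the walk by its estimate of a fixed vector $Z$ of size $\lambda$. A state of large probability cannot locate $Z$ in many directions. In the remaining directions, a change in the estimate of $Z$ can account for the next increment.

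**Lemma 6 (Spread directions).** *Let $Z$ have a density $\rho\le1/(q\lambda^d)$ supported on $[-\lambda/2,\lambda/2]^d$. There are an orthogonal projection $\Pi$ of rank at most $r_\lambda(q)$ and a map $v:\mathbb R^d\to\mathbb R^d$ such that*

$$|v|\le1/b,\qquad \mathbb Ev(Z)=0,\qquad \mathbb E[Z\,v(Z)^{\top}]=I-\Pi .$$

*Proof.* Let $G_i$ and $\rho_i$ be the conditional distribution function and density of $Z_i$ given $Z_{<i}$. Put $U_i=G_i(Z_i)-\frac12$. This variable is uniform on $[-\frac12,\frac12]$ and independent of $Z_{<i}$. Hence $\Gamma=\mathbb E[ZU^\top]$ is lower triangular.

Integration by parts and Jensen's inequality give

$$\Gamma_{ii}=\frac12\mathbb E\int G_i(1-G_i)\,dz\ \ge\ \frac12\mathbb E\,\frac{G_i(Z_i)(1-G_i(Z_i))}{\rho_i(Z_i)}\ \ge\ \frac1{2e^2}\,e^{-\mathbb E\log\rho_i(Z_i)}.$$Since $\prod_i\rho_i=\rho$, we obtain $\det\Gamma\ge15^{-d}q\lambda^d$. Also $\|\Gamma\|\le d\lambda$.

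Suppose that exactly $j$ singular values of $\Gamma$ are below $bd$. Then $\det\Gamma\le(bd)^j(d\lambda)^{d-j}$. Since $b\ge1$, this gives $q\le C_0\lambda^{-j}$, so $j\le r_\lambda(q)$. Let $\Pi$ project onto the corresponding left singular vectors, and set $v=(I-\Pi)\Gamma^{-\top}U$. Then $|v|\le\sqrt d/(2bd)\le1/b$, and the other two properties are immediate. □

*Proof of Theorem 5.* We construct an auxiliary process in which $Z$ is uniform on $[-\lambda/2,\lambda/2]^d$. Suppose that it has been defined up to time $t$ and that $S_t$ has law $q_t$. Given $S_t=s$, the density of $Z$ is at most $1/(q_t(s)\lambda^d)$. Take $v_{t,s}$ and $\Pi_{t,s}$ from Lemma 6, and draw the next symbol with probabilities

$$p(x)\big(1+y(x)\cdot v_{t,s}(Z)\big).$$

These are nonnegative and sum to one. Update the state by $f_t$.

Averaging over $Z$ given $S_t$ returns the law $p$. Therefore $(S_t,X_{t+1},S_{t+1})$ has the same law as in the original process, and the construction continues. We will use only these one-step marginals.

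Let $z_t(s)$ be the mean of $Z$ given $S_t=s$. By Bayes' rule, its mean given $S_t=s$ and $X_{t+1}=x$ is $z_t(s)+(I-\Pi_{t,s})y(x)$. In the original process, the corresponding conditional mean of $Y_1+\dots+Y_{t+1}$ is $m_t(s)+y(x)$. Hence $e_t=m_t-z_t$ satisfies

$$e_{t+1}(S_{t+1})=\mathbb E\big[e_t(S_t)+\Pi_{t,S_t}Y_{t+1}\mid S_{t+1}\big].$$

The vector $Y_{t+1}$ is centered, isotropic and independent of $S_t$. By Jensen's inequality,

$$\mathbb E|e_{t+1}(S_{t+1})|^2\le\mathbb E|e_t(S_t)|^2+\mathbb E\operatorname{rank}\Pi_{t,S_t}.$$

Sum over $t$, starting from $e_0=0$. Then use $|z_N|\le\lambda\sqrt d$ and the triangle inequality. □

For a machine of width $K$ and an integer $0\le k<d$, summing over the states of small probability gives

$$\mathbb Er_\lambda(q_t(S_t))\le k+dC_0K\lambda^{-k-1}.$$

If $K=o(n^{(k+1)/2})$, choose $K^{1/(k+1)}\ll\lambda\ll\sqrt n$. Then

$$\mathbb E|m_t(S_t)|^2\le kt+o(n), \tag{3}$$

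uniformly over $t\le n$, over machines, and over pairs $(p,y)$ with a given bound $b$.

## 4 Fixed error: every resolvable cell needs its own counters

We first compare $P_n$ with a mixture of product laws. The comparison holds for every signature of $J$.

**Lemma 7 (Auxiliary field).** *Let $\kappa\ge0$ satisfy $J+\kappa I\succ0$. There is a probability density $\pi_n$ on $\mathbb R^d$ such that*

$$P_n(x)=c_n\int\nu_\theta^{\otimes n}(x)\,e^{-\kappa|A_n-n\mu_\theta|^2/(2n)}\,\pi_n(\theta)\,d\theta, \tag{4}$$

*with the following properties.*

*(a) We have $1\le c_n\le C$ and $\pi_n(\Theta^c)\le C/n$ for a closed ball $\Theta$. Here $C$ and $\Theta$ depend only on $\phi$, $\kappa$ and a bound on $\|J\|$.*

*(b) Uniformly in $\theta$ and $n$, $\pi_n(\theta)\asymp n^{d/2}V_n^{-1}e^{-ng(\theta)}$. The function $g$ is real-analytic, has minimum zero, and satisfies $g(\theta)\ge c|\theta|^2-C$.*

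Thus the field is spread over at least a constant multiple of $V_n$ cells of side $n^{-1/2}$.

Take $\kappa=\|J\|+1$. Let $\bar P$ be the joint law of $\theta\sim\pi_n$ and $X\sim\nu_\theta^{\otimes n}$. By (4) and Chebyshev's inequality, every event $E\subseteq\mathcal X^n$ and every $L>0$ satisfy

$$P_n(E)\le C\bar P(E),\qquad \bar P(E)\le e^{\kappa L^2/2}P_n(E)+C/L^2. \tag{5}$$

The update maps of an autoregressive generator can be run on any string, so $S_t$ is defined under both laws.

**Lemma 8 (Decoding).** *Let $n$ be sufficiently large, and let an autoregressive generator have error at most $\varepsilon$. For every $t\le n/2$ and $0<\delta\le1$ there is $a_t:\mathcal S_t\to\mathbb R^d$ with*

$$P_n\big(|A_t-a_t(S_t)|>\delta\sqrt n\big)\le C\varepsilon/\delta .$$

Lemmas 7 and 8 are proved in Appendices A and B.

**Lower bound in Theorem 2.** Consider a generator of width $K$ and error at most $\varepsilon_0$. Put $N=\lfloor n/2\rfloor$. We will choose a small constant $\delta\le1/16$. The constants $C$ in this proof do not depend on it.

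Apply Lemma 8 and (5), taking first $L$ large and then $\varepsilon_0$ small. Condition $\bar P$ on $\theta\in\Theta$, keeping the same notation. For large $n$ we obtain

$$\bar P\big(|A_t-a_t(S_t)|>\delta\sqrt n\big)\le\delta\qquad(t\le N). \tag{6}$$

For $\theta\in\Theta$, the vectors $Y_i=\Sigma_\theta^{-1/2}(\phi(X_i)-\mu_\theta)$ are uniformly bounded. Their sum $M=\sum_{i\le N}Y_i$ has $\mathbb E_\theta|M|^2=dN$ and $\mathbb E_\theta|M|^4\le Cn^2$.

Estimate $M$ by projecting $\Sigma_\theta^{-1/2}(a_N(S_N)-N\mu_\theta)$ onto the centered ball of radius $R\sqrt n$. By (6) and the fourth-moment bound, the mean squared error under $\bar P$ is at most $C(R^{-2}+\delta^2+R^2\delta)n$. The conditional mean does at least as well. Taking $R^2=\delta^{-1/2}$ gives

$$\bar{\mathbb E}\,\big|\mathbb E_\theta[M\mid S_N]\big|^2\ge dN-C\sqrt\delta\,n. \tag{7}$$

Set $\lambda=\delta\sqrt n$. Call a state at time $t$ *light for $\theta$* if its probability under $\nu_\theta^{\otimes t}$ is at most $C_0\lambda^{-d}$. Every other state has $r_\lambda\le d-1$. Squaring (2) and averaging over $\theta$ bounds the left side of (7) by

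$$C\delta n+(d-1)N+\sum_{t<N}\bar P(S_t\text{ is light for }\theta).$$

Fix $\delta$ small enough that the last sum must be at least $0.9N$. For large $n$, some $t\in[N/2,N)$ then has $\bar P(S_t\text{ is light for }\theta)\ge3/4$.

Combine this with (6) and Chebyshev's inequality. With probability at least $1/2$, the state $S_t$ is light for $\theta$ and also satisfies

$$|a_t(S_t)-t\mu_\theta|\le C\sqrt n. \tag{8}$$

On $\Theta$ we have $\Sigma_\theta\succeq cI$, so $|\mu_\theta-\mu_{\theta'}|\ge c|\theta-\theta'|$. For each fixed state, the fields satisfying (8) therefore form a set of diameter at most $Cn^{-1/2}$. By Lemma 7(b), this set has mass at most $C/V_n$. Summing over states gives

$$\frac12\le K\cdot C_0(\delta\sqrt n)^{-d}\cdot\frac C{V_n}.$$

This is the required lower bound. □

**Upper bound in Theorem 2.** Appendix A.3 constructs sets $\mathcal T_t\subset\mathbb Z^d$ of size at most $C_\varepsilon V_nn^{d/2}$ such that

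$$P_n(A_t\in\mathcal T_t\text{ for all }t\le n)\ge1-\varepsilon.$$

The true conditional law of $X_{t+1}$ depends on the prefix only through $A_t$. Store $A_t$ and emit from this law until the sum leaves $\mathcal T_t$. At that point, enter an absorbing failure state. The output law agrees with $P_n$ on every string that never fails, so its error is at most $\varepsilon$. □

## 5 Cross-entropy: a staircase in memory

When $J\succ0$, we may take $\kappa=0$ in (4). The target is then an exact mixture of product laws, and predicting the next symbol amounts to estimating the field. Under the hypotheses of Theorem 3, the rescaled field is asymptotically Gaussian with precisions $u_1,\dots,u_d$.

By time $\tau n$, the full prefix adds precision $\tau$ in every direction. Inequality (3) says that a machine with $o(n^{(k+1)/2})$ states adds at most $k\tau$ in total. The function $\Phi_k$ is the estimation error under the best allocation of this budget.

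A matching generator has to achieve the best allocation at all times with a single schedule. This is possible because each optimal $s_a(\tau)$ is nondecreasing and $1$-Lipschitz. Appendix C proves this fact and completes the proof of Theorem 3.

## 6 Hidden randomness lets repulsive directions share a counter

Divide time into many blocks. In each block, count direction $a$ with probability $\gamma_a$, and keep the choice hidden. After rescaling, this measures the normalized sum $W_a$ with approximately Gaussian noise of variance $(1-\gamma_a)/\gamma_a$. Conditioning the measurement to be near zero multiplies the output law by approximately

$$\exp\Big\{-\frac{\gamma_a}{1-\gamma_a}\,\frac{W_a^2}2\Big\}.$$

The choice $\gamma_a=|\beta_a|/(1+|\beta_a|)$ gives the desired repulsion, and only $\lceil\sum_a\gamma_a\rceil$ counters have to run at once. Appendix D turns this outline into a proof of Theorem 4.

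## 7 Discussion and Limitations

The autoregressive width is a product of two costs. The factor $V_n$ counts distinguishable collective fluctuations, and for the Curie–Weiss ferromagnet it is the cost found in the source paper. The factor $n^{d/2}$ pays for recovering those fluctuations from the output one symbol at a time.

The lower bounds apply to any deterministic finite-precision recurrent architecture, however it is trained, provided that everything it carries between steps is counted. They also hold if the next unassigned site is a deterministic function of the values emitted so far. Such a rule gives a bijection between emitted strings and configurations, and this bijection preserves $P_n$ by exchangeability.

Several restrictions remain.

- The threshold $\varepsilon_0$ depends on the model, and we do not optimize the dependence on $\varepsilon$.
- The upper bounds use integer-valued features.
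- Theorem 3 does not cover repulsive or critical couplings, or widths comparable to a half-integer power of $n$.
- Theorem 4 is only an upper bound. We have not determined the optimal exponent for repulsive models with hidden randomness.
- Computation within a transition is free throughout.

## AI USE STATEMENT

An AI system developed the results and wrote this paper. The proofs have not been machine-checked or independently reviewed. No numerical experiments are used.

## A THE AUXILIARY FIELD

### A.1 Proof of Lemma 7

Put $B=J+\kappa I$. The Gaussian transform gives

$$e^{A^\top JA/(2n)}=c_B\,n^{d/2}\int\exp\Big\{w\cdot A-\frac{\kappa|A|^2}{2n}-\frac n2w^\top B^{-1}w\Big\}dw. \tag{9}$$

Substitute $w=\theta+\kappa\mu_\theta$. This map is the gradient of the smooth, strongly convex function $|\theta|^2/2+\kappa\psi(\theta)$, so it is a diffeomorphism of $\mathbb R^d$. Its Jacobian $\det(I+\kappa\Sigma_\theta)$ lies in $[1,C]$. Moreover,

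$$w\cdot A-\frac{\kappa|A|^2}{2n}=\theta\cdot A-\frac{\kappa|A-n\mu_\theta|^2}{2n}+\frac{\kappa n}2|\mu_\theta|^2.$$

This yields (4), with

$$c_n\pi_n(\theta)=c_B\,n^{d/2}V_n^{-1}e^{-ng(\theta)}\det(I+\kappa\Sigma_\theta),$$

where

$$\begin{aligned}g(\theta)&=F_*-\psi(\theta)-\tfrac\kappa2|\mu_\theta|^2+\tfrac12w^\top B^{-1}w\\&=F_*-F(\nu_\theta)+\tfrac12(\theta-J\mu_\theta)^\top B^{-1}(\theta-J\mu_\theta).\end{aligned}$$

The second line uses $w-B\mu_\theta=\theta-J\mu_\theta$. It shows that $g$ is analytic, nonnegative and of quadratic growth, and that it vanishes exactly at the equilibria.

By Jensen's inequality, $\mathbb E_\theta e^{-\kappa|A_n-n\mu_\theta|^2/(2n)}$ lies between $e^{-\kappa\operatorname{tr}\Sigma_\theta/2}\ge c$ and $1$. Summing (4) over $x$ gives $1\le c_n\le C$, and (b) follows.

Finally, read the integrand of (4) as a joint law of $(x,\theta)$. Its $\theta$-marginal is at least $c\pi_n$. By (9), $w$ given $x$ is Gaussian with bounded mean $BA_n/n$ and covariance $B/n$. The difference $w-\theta$ is bounded. Chebyshev's inequality now proves the rest of (a), with the stated dependence of the constants. □

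### A.2 The size of $V_n$

Integrating Lemma 7(b) gives

$$V_n\asymp n^{d/2}\int e^{-ng(\theta)}d\theta. \tag{10}$$

We use the following consequence of resolution of singularities (Arnold et al., 1988, Chapter 7; Watanabe, 2009, Chapter 7). If $g$ is real-analytic, has minimum zero and grows at least quadratically, then there are a rational $\alpha>0$ and an integer $\ell\ge0$ with

$$\int e^{-sg}\asymp s^{-\alpha}(\log s)^\ell\qquad(s\to\infty). \tag{11}$$

The width in Theorem 2 is therefore $\Theta(n^{d-\alpha}(\log n)^\ell)$. The entries of Table 1 follow from three calculations.

- **Curie–Weiss with $\beta>0$.** Take $\kappa=0$, so that $g=F_*+\theta^2/(2\beta)-\log\cosh\theta$. Its one or two zeros are nondegenerate unless $\beta=1$, when there is a single quartic zero (source paper, Appendix C). Hence $V_n\asymp1$ or $V_n\asymp n^{1/4}$, respectively.
- **Repulsive models.** If $J\prec0$, expanding around $n\mu_*$ gives $V_n=\mathbb E_{\theta_*}\exp\{(A_n-n\mu_*)^\top J(A_n-n\mu_*)/(2n)\}\asymp1$.
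- **Tricritical Blume–Capel.** Here $\mathcal X=\{-1,0,1\}$, $\nu=(\frac16,\frac23,\frac16)$, $\phi(x)=x$ and $J=3$. The power series of $e^{\theta^2/6}$ dominates that of $(2+\cosh\theta)/3$ term by term, and the first difference is at order six. With $\kappa=0$, the function $g$ thus has a single zero, of order six. Hence $V_n\asymp n^{1/3}$.

### A.3 Typical paths

Fix a large $L$ and put $\Theta_n=\{g\le L/n\}$. By (11),

$$\pi_n(\Theta_n^c)\le Ce^{-L/2}\,\frac{\int e^{-ng/2}}{\int e^{-ng}}\le Ce^{-L/2}.$$

Since $g$ is smooth and nonnegative, $|\nabla g|^2\le Cg$ on the compact set $\{g\le1\}$. By Taylor's theorem, the $n^{-1/2}$-neighborhood of $\Theta_n$ lies in $\{g\le C_L/n\}$ for large $n$. By (10), this set has volume at most $C_L'V_nn^{-d/2}$. A maximal $n^{-1/2}$-separated subset $\mathcal N\subset\Theta_n$ therefore has $O_L(V_n)$ points.

Let $\mathcal T_t$ consist of the lattice points within $2L\sqrt n$ of $t\mu_{\theta'}$ for some $\theta'\in\mathcal N$. Then $|\mathcal T_t|=O_L(V_nn^{d/2})$.

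Kolmogorov's maximal inequality gives

$$\bar P\Big(\max_t|A_t-t\mu_\theta|>L\sqrt n\Big)\le C/L^2.$$

The map $\theta\mapsto\mu_\theta$ is Lipschitz. For large $L$, the path therefore leaves the sets $\mathcal T_t$ with $\bar P$-probability at most $C(e^{-L/2}+L^{-2})$. By (5), the corresponding $P_n$-probability is at most $\varepsilon$ once $L$ is large enough.

## B DECODING THE RUNNING SUM

We prove Lemma 8. Fix $t\le n/2$, put $m=n-t$, and let $A'=A_n-A_t$. Write $R_a$ for the law of the suffix given $A_t=a$.

**Anti-concentration.** The law $R_a$ is itself a model of the form (1). It has $m$ sites, coupling $Jm/n$, and base law $\nu_h$ with $h=Ja/n$ bounded. Apply Lemma 7(a) to it with $\kappa=\|J\|+1$. We find that $R_a$ is at most $C$ times a mixture of the laws $\nu_{h+\theta}^{\otimes m}$, in which $\theta$ lies in a fixed ball except with probability $C/n$.

On that ball the covariances are uniformly positive definite. The Berry–Esseen theorem then gives

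$$R_a(\omega\cdot A'\in I)\le C(r+n^{-1/2})$$

for every unit vector $\omega$ and every interval $I$ of length $r\sqrt n$. The constant is uniform in $a$ and $t$. Fix $r>0$ so that this bound is at most $1/2$ for large $n$.

**Separation.** Suppose that $|a-a'|>\delta\sqrt n$. Up to an additive constant, $\log(R_{a'}/R_a)$ equals $\xi\cdot A'$, where $\xi=J(a'-a)/n$. Since $J$ is invertible, $|\xi|\ge c\delta/\sqrt n$. By anti-concentration, $|\log(R_{a'}/R_a)|\ge c\delta r/2$ with $R_a$-probability at least $1/2$. Therefore

$$\mathrm{TV}(R_a,R_{a'})=\tfrac12\mathbb E_{R_a}\big|1-R_{a'}/R_a\big|\ge c_1\delta. \tag{12}$$

**The decoder.** Let $Q^s$ be the generator's suffix law from state $s$ at time $t$. The state is a function of the prefix, so the generator's law is its prefix marginal multiplied by $Q^{S_t}$. Replacing this marginal by the target's changes the law by at most $\varepsilon$. Hence

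$$\mathbb E_{P_n}\mathrm{TV}(R_{A_t},Q^{S_t})\le2\varepsilon .$$

Call a prefix *good* if the distance inside the expectation is less than $c_1\delta/2$. By (12), two good prefixes that reach the same state have sums within $\delta\sqrt n$.

Let $a_t(s)$ be the sum of any good prefix reaching $s$, or zero if there is none. By Markov's inequality, the prefixes that are not good have probability at most $4\varepsilon/(c_1\delta)$. □

## C THE CROSS-ENTROPY STAIRCASE

Choose a matrix $T$ with $T\Sigma_*T^\top=I$ and $J=T^\top\operatorname{diag}(\beta_a)T$. In this appendix and the next, $y(x)=T(\phi(x)-\mu_*)$.

### C.1 Loss equals estimation error

Take $\kappa=0$ in Lemma 7. Then $P_n=\int\nu_\theta^{\otimes n}\pi_n(\theta)d\theta$, where $\pi_n\propto e^{-ng}$ and $g=F_*+\frac12\theta^\top J^{-1}\theta-\psi(\theta)$. Define $z$ by

$$\theta=\theta_*+T^\top z/\sqrt n.$$

In these coordinates the Hessian of $ng$ is uniformly bounded, and it converges locally uniformly to $\operatorname{diag}(u_a)\succ0$. Uniqueness of the zero of $g$ and quadratic growth give $ng\ge c|z|^2$. By dominated convergence, $z$ converges with all moments to $N(0,\operatorname{diag}(1/u_a))$. The Fisher information matrix $\mathcal I_0$ of its density is the expected Hessian, so $\mathcal I_0\to\operatorname{diag}(u_a)$.

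For a function $S$ of $X_{\le t}$, put $\operatorname{mmse}(S)=\mathbb E|z-\mathbb E[z\mid S]|^2$. We claim that

$$H(X_{t+1}\mid S)-H(X_{t+1}\mid z)=\frac{\operatorname{mmse}(S)}{2n}+O(n^{-3/2}), \tag{13}$$

uniformly in $t$ and $S$.

The left side equals $\mathbb EH(\mathbb E[\nu_\theta\mid S])-\mathbb EH(\nu_\theta)$. On the whole simplex, $H(p)$ is an affine function of $p$, minus $\frac12\sum_x(p(x)-\nu_*(x))^2/\nu_*(x)$, plus $O(|p-\nu_*|^3)$. The affine terms cancel in the difference. Substituting

$$\nu_\theta(x)=\nu_*(x)\big(1+z\cdot y(x)/\sqrt n\big)+O(|z|^2/n)$$

and using the moment bounds on $z$ proves (13).

For fixed update maps, the chain rule shows that the best emission law is $P_n(X_{t+1}\in\cdot\mid S_t)$. The resulting divergence is

$$\sum_{t<n}\big[H(X_{t+1}\mid S_t)-H(X_{t+1}\mid X_{\le t})\big]=\frac1{2n}\sum_{t<n}\big[\operatorname{mmse}(S_t)-\operatorname{mmse}(X_{\le t})\big]+o(1). \tag{14}$$

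### C.2 Lower bound

Let $\mathcal I_t(z)$ be the Fisher information matrix of $S_t$ about $z$. The score is $n^{-1/2}T\,\mathbb E_\theta[A_t-t\mu_\theta\mid S_t]$. With $\tau=t/n$, it follows that $\mathcal I_t(z)\preceq\tau\,T\Sigma_\theta T^\top$. The matrix $T\Sigma_\theta T^\top$ is bounded and tends to $I$ in probability.

Apply (3) under $\nu_\theta$ to the increments $\Sigma_\theta^{-1/2}(\phi-\mu_\theta)$, uniformly for $\theta$ near $\theta_*$. The numbers $s_a=\mathbb E\,\mathcal I_t(z)_{aa}$ then satisfy

$$0\le s_a\le\tau+o(1),\qquad\sum_as_a\le k\tau+o(1).$$

For $k=d$, these bounds hold without any restriction on the width.

The matrix van Trees inequality (Van Trees, 1968; Gill and Levit, 1995) says that every estimator $\hat z$ based on $S_t$ satisfies

$$\mathbb E(\hat z-z)(\hat z-z)^\top\succeq\big(\mathcal I_0+\mathbb E\,\mathcal I_t(z)\big)^{-1}.$$

It applies because the observation takes finitely many values with smooth probabilities, and the prior is smooth with Gaussian tails. Every positive definite matrix $M$ has $(M^{-1})_{aa}\ge1/M_{aa}$. Taking traces gives, uniformly in $t$ and in the machine,

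$$\operatorname{mmse}(S_t)\ge\Phi_k(t/n)-o(1),\qquad\operatorname{mmse}(X_{\le t})\ge\Phi_d(t/n)-o(1). \tag{15}$$

For the opposite direction, take a deterministic set of $sn+O(1)$ times, and let $W_a$ be $n^{-1/2}$ times the sum of $y_a(X_i)$ over this set. Given $z$, it has mean $sz_a$ and variance $s$, up to errors $O((1+|z|^2)/\sqrt n)$. Therefore

$$\mathbb E\Big(z_a-\frac{W_a}{u_a+s}\Big)^2=\frac1{u_a+s}+o(1). \tag{16}$$

In particular, the second bound in (15) is an asymptotic equality. Substituting into (14) gives $\liminf\mathcal L_n(K_n)\ge L_k$.

### C.3 Recording a sum

**Lemma 9 (Recording).** *Suppose the input satisfies $\mathbb E\max_{t\le n}|A_t-t\mu_*|^4\le Cn^2$. For each coordinate $a$, time interval $I$ and $0<\delta<1$, there is a deterministic counter with $O_\delta(\sqrt n)$ states that ends with one of $O_\delta(1)$ records. The record is within $O(\delta)$ of $n^{-1/2}\sum_{t\in I}y_a(X_t)$ in $L^2$.*

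*Proof.* Replace row $a$ of $T$ by a rational row within distance $\delta$. This costs $O(\delta)$ in $L^2$. The partial sums then lie in a fixed one-dimensional lattice, shifted by a known function of time.

Store the partial sum exactly while its modulus is at most $\sqrt n/\delta$. If it overflows, record zero. By the fourth-moment hypothesis, this costs $O(\delta)$ in $L^2$. Otherwise, round the normalized final sum to a multiple of $\delta$. □

The hypothesis holds under $\nu_*^{\otimes n}$ by Doob's inequality. It holds under the law $P_n$ of Theorem 3 by conditioning on $z$ and using $\mathbb E|z|^4\le C$.

### C.4 One schedule is optimal at all times

For $k=0$, use a single state. Now let $k\ge1$. By the Lagrange conditions, the unique minimizer defining $\Phi_k(\tau)$ is

$$s_a(\tau)=\min\{\tau,(w-u_a)_+\},$$

for any $w$ that makes $\sum_as_a(\tau)=k\tau$. We claim that

$$0\le s_a(\tau+h)-s_a(\tau)\le h\qquad(h>0). \tag{17}$$

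This is clear for $\tau=0$, so let $\tau>0$. Replace $\tau$ by $\tau+h$ while keeping $w$ fixed. Only coordinates equal to $\tau$ can increase. There are at most $k$ of them, so the total increases by at most $kh$.

If $w$ is also replaced by $w+h$, every positive coordinate increases by exactly $h$. There are at least $k$ of these, so the total increases by at least $kh$. By continuity, a valid new level lies in $[w,w+h]$. This proves (17).

Divide $[0,1]$ into $m$ equal blocks. By (17), the vector $m(s(i/m)-s((i-1)/m))$ lies in $[0,1]^d$ and has sum $k$. It is therefore a convex combination of indicators of $k$-element sets. Subdivide block $i$ in those proportions. On each piece, run Lemma 9 for the $k$ assigned coordinates, and retain all completed records. The width is $O_{m,\delta}(n^{k/2})$, which is at most $K_n$ for large $n$.

After block $i$, coordinate $a$ has been recorded at $ns_a(i/m)+O_m(1)$ times. By (16),

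$$\operatorname{mmse}(S_t)\le\Phi_k\big(\lfloor mt/n\rfloor/m\big)+O_m(\delta)+o(1).$$

Insert this in (14). Let $n\to\infty$, then $\delta\to0$, and then $m\to\infty$. This gives $\limsup\mathcal L_n(K_n)\le L_k$ and proves Theorem 3. □

## D SHARING COUNTERS

Suppose $J\prec0$. Put $b_a=|\beta_a|$, $\gamma_a=b_a/(1+b_a)$ and $k=\lceil\Delta\rceil$. Since $\theta_*=J\mu_*$, completing the square gives

$$P_n(x)\propto\nu_*^{\otimes n}(x)\exp\Big\{-\frac12\sum_ab_aW_a^2\Big\},\qquad W=n^{-1/2}\sum_ty(x_t). \tag{18}$$

**A noisy measurement.** The polytope $\{\gamma\in[0,1]^d:\sum_a\gamma_a\le k\}$ has integral vertices. Hence there is a random set $R$ with $|R|\le k$ and $\mathbb P(a\in R)=\gamma_a$.

Divide the sites into $m$ nearly equal blocks, and draw independent copies $R_1,\dots,R_m$. Let $W_{a,i}$ be the contribution of block $i$ to $W_a$. For $\sigma>0$, define

$$\xi_a=\sum_{i=1}^m\frac{\mathbf 1\{a\in R_i\}}{\gamma_a}W_{a,i},\qquad G(x)=\mathbb E_R\,e^{-|\xi|^2/(2\sigma^2)}.$$

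Under $\nu_*^{\otimes n}$, with $m$ fixed, the $W_{a,i}$ converge jointly to independent $N(0,1/m)$ variables. In that limit, condition on these variables. Then $\xi-W$ is a sum of $m$ independent centered vectors, and its covariance has entries

$$\frac{\operatorname{Cov}(\mathbf 1\{a\in R\},\mathbf 1\{a'\in R\})}{\gamma_a\gamma_{a'}}\sum_iW_{a,i}W_{a',i}.$$

As $m\to\infty$, this matrix converges in probability to $\operatorname{diag}(1/b_a)$, and $\max_{a,i}|W_{a,i}|\to0$ in probability. The test function defining $G$ is bounded and Lipschitz. The Lindeberg central limit theorem therefore gives

$$\lim_{m\to\infty}\limsup_{n\to\infty}\mathbb E_{\nu_*^{\otimes n}}\Big|G-c_\sigma\exp\Big\{-\frac12\sum_a\frac{W_a^2}{\sigma^2+1/b_a}\Big\}\Big|=0, \tag{19}$$

where $c_\sigma=\prod_a\sigma/\sqrt{\sigma^2+1/b_a}>0$.

**A finite machine.** Draw and store $R_1,\dots,R_m$ at the first transition. In block $i$, run Lemma 9 for the coordinates in $R_i$. Give each terminal state the weight $e^{-|\hat\xi|^2/(2\sigma^2)}$, where $\hat\xi$ is computed from the records in the same way as $\xi$. This machine has width $O_{m,\delta}(n^{k/2})$. Its expected terminal weight $\hat G(x)$ differs from $G(x)$ by $O_{\sigma,m}(\delta)$ in $L^1(\nu_*^{\otimes n})$.

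As $\sigma\to0$, the exponential in (19) converges uniformly to the one in (18). By Jensen's inequality, both have expectations bounded away from zero. Choose $\sigma$, then $m$, and then $\delta$. For large $n$, the law proportional to $\nu_*^{\otimes n}\hat G$ is then within $\varepsilon$ of $P_n$.

**Normalization.** We use backward messages, as the source paper does for its exact generator. Let $\tilde T_t(x,s'\mid s)$ be the machine's transition kernel when its input symbol is drawn from $\nu_*$. Let $H_t(s)>0$ be the expected terminal weight from state $s$ at time $t$. The kernels

$$\tilde T_t(x,s'\mid s)\,\frac{H_t(s')}{H_{t-1}(s)}$$

are stochastic. The ratios telescope along a path, so the output law is proportional to $\nu_*^{\otimes n}\hat G$. The state sets are unchanged. Enlarging $C_\varepsilon$ covers the finitely many small values of $n$, and Theorem 4 follows. □
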